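# No computable bound on message length for Nash equilibria when the communication graph may grow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyer and Thomasset proved that, in concurrent games with public vertices and a fixed communication graph, pure Nash equilibria need no message other than the name of the deviator. We ask how far this extends when the graph depends on the current vertex. If links can only disappear, $n-1$ distinct messages suffice for $n\ge2$ players, and this is optimal for $n\ge4$, even for a fixed graph. If links can only appear, no computable function of the game bounds the necessary message length, and the existence of an equilibrium is undecidable. This holds with eight players, fourteen vertices, safety objectives, and a graph that changes three times.

## 1 Introduction

In a concurrent game over a graph, several players repeatedly choose actions, which jointly move a token from vertex to vertex. The resulting path gives each of them a payoff. A Nash equilibrium is a strategy profile from which no single player gains by deviating.

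To sustain an equilibrium, the players must learn enough about a deviator to punish her. Whether this can be planned algorithmically depends on what they observe. When only the vertices are visible, pure equilibria can be computed for $\omega$-regular objectives [BBMU15]. Undecidability arises with randomised strategies [UW11], and with signals that hide the current vertex [Bou18].

Following Renault and Tomala [RT98], Bouyer and Thomasset [BT19] let each player observe her neighbours in a fixed communication graph. Vertices are public, and an arbitrary message may accompany each action. They prove that an epidemic mechanism always suffices: witnesses name the deviator, and the others pass the name on. This uses $n+1$ distinct messages for $n$ players, and leads to a finite epistemic game.

Their argument discards the deviator's own messages. This is possible because everyone who hears her also saw her deviate. We show that this feature is essential. We keep their model, except that the communication graph may depend on the current vertex, and we prove the following for pure equilibria.

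- If links can only disappear, $n-1$ distinct messages suffice, and constrained existence is decidable for parity objectives. For $n\ge4$ the number $n-1$ is optimal, already in the model of [BT19].
- If links appear at a single moment, the number of messages needed for an equilibrium payoff is unbounded, already for seven players.
- **Main result.** If links appear at three moments, no computable bound exists. From a Turing machine we build an eight-player safety game that has an equilibrium exactly when the machine halts. The least number of messages is then the running time, up to an additive constant.
- For such growing graphs, existence also remains undecidable when there are no messages at all.

To our knowledge, no lower bound on messages was known for this model. Dynamic links and unbounded messages have been studied in distributed synthesis, with undecidability [BBBFS20] and non-elementary [BDS23] lower bounds. There, as in [PR90], the specification depends on hidden inputs. Our games are deterministic and have no environment, and the payoffs and the network are public. Berwanger and Ramanujam [BR17] also consider public states, and announce a decision procedure for a different problem: making the deviator's identity common knowledge. Punishment in our games does not require this.

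We borrow three ideas. A faulty agent replaying the behaviour of a correct one is classical [FLM86]. Chains of indistinguishable plays appear in [Rub89], and carry computations in [BvdB15]. Checking a tiling with one successor pair and one free index goes back to [KMW62]. What is new is to obtain the indices, and their successor function, from the lies of one deviator against an arbitrary equilibrium.

Section 2 presents the model. Section 3 treats shrinking graphs and Section 4 growing ones. Section 5 derives the algorithmic consequences. The technical proofs are given in the appendix.

## 2 Definitions

### 2.1 Concurrent games with vertex-dependent communication graphs

A *game* has finite sets of vertices $V$ and players $\mathrm{Agt}$, and an initial vertex $v_0$. At each vertex, each player has a finite non-empty set of actions. A *move* consists of one action per player, and a table maps a vertex and a move to the next vertex. Each player has a payoff function on $V^\omega$. With a *safety objective*, she loses (payoff 0) if a given set of vertices is visited, and wins (payoff 1) otherwise. In our examples, a player has a single action unless stated otherwise.

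Each vertex $v$ carries a set of directed links $E_v\subseteq\mathrm{Agt}^2$. Player $b$ *hears* $a$ at $v$ if $a=b$ or the link $a\to b$ belongs to $E_v$. The game is *shrinking* if $E_{v'}\subseteq E_v$ for every transition from $v$ to $v'$. It is *growing* if $E_{v'}\supseteq E_v$ for every such transition. The model of [BT19] is the case of constant $E_v$.

Rounds are numbered from 0. In each round, all players simultaneously emit a *signal*, made of an action and a message in $\{0,1\}^*$. The *view* of a player consists of the vertices visited so far and, for each past round, the signals of the players she heard in that round. A *strategy* maps views to signals. A profile of strategies is a *Nash equilibrium* if no player increases her payoff by changing her strategy alone. All strategies are pure.

A profile *uses $\ell$ messages* if all the messages it prescribes lie in a set of size $\ell$. A deviator may send any word. Restricting her to that set would not change the equilibrium outcomes, since other words can be read as a fixed element of the set. Thus $\ell=1$ is the setting without messages.

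### 2.2 An example

Let $n\ge4$. The communication graph is a fixed star, with links in both directions. Its leaves are the residues modulo $n-1$. The centre always wins.

At $v_0$, each leaf plays a bit. An even sum leads to a sink where all leaves lose. After an odd sum, each leaf plays a residue, and the game moves to a vertex $t_a$, where $a$ is the sum of these residues. At $t_a$, leaf $a$ names a leaf $d$. The play then ends in a sink where $a$ and $d$ lose and the other leaves win.

There is an equilibrium in which all leaves lose. They all play 0 at $v_0$. After a deviation, the centre announces the deviator in round 1, and leaf $a$ names her.

Every equilibrium with this payoff needs $n-1$ messages. Otherwise, two leaves $d\neq d'$ provoke the same message of the centre in round 1 by flipping their bits. Either of them can then steer the play to $t_a$, for a third leaf $a$. This leaf has the same view in both cases, so she fails to name one of $d,d'$, and that player gains by deviating.

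### 2.3 The questions we address

The *existence problem* asks whether a game has a Nash equilibrium. Its *constrained* version also prescribes the payoffs. We ask whether these problems are decidable, and how many messages a solution needs.

## 3 Shrinking graphs: the simple mechanism survives

**Theorem 1.** *In a shrinking game with $n\ge2$ players, the sequence of vertices of any Nash equilibrium is also that of a Nash equilibrium using $n-1$ messages. For shrinking games with parity objectives, constrained existence is decidable.*

By Section 2.2, the bound is optimal for every $n\ge4$.

The proof, in Appendix A, adapts the argument of [BT19]. In a shrinking game the deviator never gains a listener, so everyone who hears her knows to ignore her. Two messages are saved because a player never accuses herself, and because an accusation that cannot yet have reached her can stand for silence.

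## 4 Growing graphs: computing with lies

### 4.1 An example

A new neighbour of the deviator does not know whether to believe her. Innocent players may then have to report who accused whom of accusing whom, and such reports get long.

Fix $m\ge1$ and let $B=\{0,1\}^{\le m}\cup\{\infty\}$. For $w\in B$ and a bit $b$, let $w\cdot b$ be the word $wb$ if $w$ is a word of length less than $m$, and $\infty$ otherwise. There are four *suspects* $p,q_0,q_1,r$, and three players $x,y_0,y_1$ who always win. At $v_0$ the only link is $r\to p$. At all other vertices we add the links $p\to q_b$, $q_b\to p$ and $q_b\to y_b$ for $b=0,1$, and the link $p\to x$.

At $v_0$ each suspect plays a bit. An even sum leads to a sink $\bot$, where all suspects lose. An odd sum leads to $2m+2$ rounds with no choice of action, followed by a *trial*. At the trial, $x,y_0,y_1$ answer $\xi,\eta_0,\eta_1\in B$. The play ends in a sink where:

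- $r$ loses if and only if $\xi$ is the empty word $\varepsilon$;
- $p$ loses if and only if $\eta_0=\eta_1=\xi$;
- $q_b$ loses if and only if $\xi=\eta_b\cdot b$.

**Proposition 2.** *This game has a Nash equilibrium in which all suspects lose. Every such equilibrium needs at least $2^{m/2}$ messages.*

The proof is in Appendix B.1. One change of the graph therefore excludes any bound that depends only on the number of players. We now use three changes to exclude every computable bound.

### 4.2 Description of the tiling game

A *tiling system* $\mathcal T$ consists of a finite set $\Theta$, a tile $\theta_0\in\Theta$, and relations $\mathsf{Hor},\mathsf{Ver}\subseteq\Theta^2$. A *tiling* is a map $\tau:\mathbb N^2\to\Theta$ with $\tau(0,0)=\theta_0$ such that, for all $i,j$,
$$(\tau(i,j),\tau(i+1,j))\in\mathsf{Hor},\qquad(\tau(i,j),\tau(i,j+1))\in\mathsf{Ver}.$$
Its *rows* are the maps $\tau(\cdot,j)$. It is *$N$-stable* if $\tau(i,j)=\tau(\min(i,N),\min(j,N))$ for all $i,j$, and *stable* if this holds for some $N\geq1$.

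The game $\mathcal G_{\mathcal T}$ has three *suspects* $p,q,r$, three *jurors* $x,y,z$, a *relay* $u$ and a *clock* $c$. Its vertices are $v_0,\dots,v_4$, a sink $\bot$, and a sink $\bot_C$ for each $C\subseteq\{p,q,r\}$. Links accumulate as in the following table, and the sinks carry all nine.

| Vertex | Links added | Transition |
|---|---|---|
| $v_0$ | $r\to p,\ u\to x,\ x\to y$ | $p,q,r,c$ play bits; an even sum leads to $\bot$, an odd sum to $v_1$ |
| $v_1$ | $p\to q,\ q\to r,\ p\to u$ | $c$ chooses to stay or to go to $v_2$ |
| $v_2$ | $p\to z$ | go to $v_3$ |
| $v_3$ | $p\to y,\ p\to r$ | go to $v_4$ |
| $v_4$ | none | the trial |

At the trial, $x,y,z,r$ play bits $e_x,e_y,e_z,e_r$. The actions of $x,y,z$ also contain pairs of tiles $X,Y,Z\in\Theta^2$, respectively. The game moves to $\bot_C$, where $C$ is the set of *convicted* suspects:

- $r$ is convicted if and only if $e_x=e_y=e_z=1$ and $X_1=\theta_0$.
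- $q$ is convicted if and only if $e_x=e_y=e_z=e_r=1$.
- $p$ is convicted if and only if all of the following hold:
  - (a) if $e_z=1$, then $X=Y$;
  - (b) if $e_x=1$, then $Y=Z$;
  - (c) if $e_y=1$, then $X=(Z_2,Z_1)$;
  - (d) if $e_r=1$, then $(X_1,Z_2)\in\mathsf{Hor}$ and $(X_2,Z_1)\in\mathsf{Ver}$.

A suspect loses exactly when the play reaches $\bot$ or she is convicted. The clock loses exactly when $v_1$ is visited. The other players always win. These are safety objectives, the game is growing, and only the trial depends on $\mathcal T$.

### 4.3 Correctness of the construction

**Proposition 3.** *If $\mathcal G_{\mathcal T}$ has a Nash equilibrium, then $\mathcal T$ has a stable tiling. If the equilibrium uses $\ell$ messages, this tiling can be chosen with at most $\ell$ distinct rows.*

The proof is in Appendix B.2, and the idea is as follows. Let $\lambda_0$ be what $p$ says when $r$ deviates. A guilty $p$ can say the same, and $q$ will react. A guilty $q$ can imitate that reaction unprovoked, and an innocent $p$ will reply with some $\lambda_1$. Repeating this gives $\lambda_0,\lambda_1,\lambda_2,\dots$, which serve as integers.

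Since listeners arrive at different times, a guilty $p$ can splice $\lambda_i,\lambda_j,\lambda_k$ so that each juror receives only two of the three pieces. A juror whose two pieces have the same index cannot exclude that $p$ is innocent, and must play the bit 1. Player $r$ must do the same when $k=i+1$. Conditions (a)–(d) then force the answers to describe a tiling.

Conversely, a stable tiling tells the players how to convict every deviator (Appendix B.3).

**Proposition 4.** *If $\mathcal T$ has an $N$-stable tiling with $N\ge1$, then $\mathcal G_{\mathcal T}$ has a Nash equilibrium using $N+1$ messages.*

We combine this with the usual encoding of computations by tiles (Appendix B.4). Our Turing machines are deterministic, start on a blank one-way infinite tape, never leave it, and change their control state at every step. Their halting problem is undecidable.

**Lemma 5.** *From a machine $\mathcal M$ one can compute in polynomial time a tiling system with exactly one tiling. This tiling is stable if and only if $\mathcal M$ halts. If $\mathcal M$ halts after $T$ steps, the tiling is $(T+2)$-stable and has at least $T+1$ distinct rows.*

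Propositions 3 and 4 and Lemma 5 give the main result.

**Theorem 6.** *From a machine $\mathcal M$ one can compute in polynomial time a growing game with eight players, fourteen vertices and safety objectives, whose graph changes at most three times along any play, such that:*

1. *the game has a Nash equilibrium if and only if $\mathcal M$ halts;*
2. *if $\mathcal M$ halts after $T$ steps, the least number of messages used by a Nash equilibrium lies between $T+1$ and $T+3$.*

## 5 Complexity analysis

**Corollary 7.** *For growing games with eight players, fourteen vertices and safety objectives, the existence problem is undecidable. Moreover, there is no computable $f$ such that every such game $\mathcal G$ with a Nash equilibrium has one whose messages are at most $f(|\mathcal G|)$ bits long.*

*Proof.* The first claim is item 1 of Theorem 6. Given $f$, item 2 would bound the running time of every halting machine by $2^{f(|\mathcal G|)+1}$, where $\mathcal G$ is the game built from it. Halting would then be decidable. ∎

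The conclusion of [BT19] asks what can be done when players communicate through their actions alone. For growing graphs, removing the messages does not restore decidability (Appendix C).

**Theorem 8.** *For growing games with eight players, fourteen vertices and safety objectives, the existence of a Nash equilibrium without messages is undecidable.*

## 6 Conclusion

The epidemic mechanism of [BT19] tolerates the loss of links, and its optimal alphabet has $n-1$ letters for $n\ge4$. It does not tolerate the addition of links. In that case, no mechanism with computably bounded messages captures all pure equilibria, and no effectively solvable abstraction can replace the epistemic game.

Our undecidability proof changes the graph three times. For one change we have only shown that the number of messages is unbounded. We leave open whether existence is decidable for growing graphs that change once or twice.

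## A Proof of Theorem 1

We first restate the strategies of the epistemic game of [BT19] in our setting. Let $\Gamma_v(I)$ be the set of players who hear some member of $I$ at $v$. It contains $I$.

Fix an infinite path $\pi=v_0\alpha_0v_1\alpha_1\cdots$, where the $\alpha_t$ are moves. A *detour* is a finite path of vertices $w=w_0\cdots w_t$ from $v_0$ that is not a prefix of $v_0v_1\cdots$. Its *exit round* is the least $s$ with $w_{s+1}\ne v_{s+1}$. For each player $d$, put
$$I_d(w)=\Gamma_{w_{t-1}}\circ\dots\circ\Gamma_{w_s}(\{d\}).$$

A *plan* consists of $\pi$ and of a move $f_w(d)$ at $w_t$ for each detour $w$ and each $d\in D(w)$. The sets $D(w)$ are defined inductively:

- If $t=s+1$, then $D(w)$ is the set of players who can reach $w_t$ by changing their own action in $\alpha_s$.
- $D(wv)$ is the set of $d\in D(w)$ who can reach $v$ when the others play as in $f_w(d)$.

For all $d,d'\in D(w)$ we require
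$$f_w(d)(a)=f_w(d')(a)\quad\text{whenever }a\notin I_d(w)\cup I_{d'}(w).\tag{$*$}$$
The plan is *winning* if, for every $d$, each infinite path that leaves $\pi$ and keeps $d$ in all its sets $D(w)$ pays $d$ no more than $\pi$ does.

**From an equilibrium to a winning plan.** Let $\pi$ be the outcome of an equilibrium $\sigma$, without its messages. By induction on $w$, define a history $h_d(w)$ for each $d\in D(w)$. It follows the outcome of $\sigma$ before round $s$. From round $s$ on, the other players follow $\sigma$, while $d$ sends $\varepsilon$ and plays the least action, in a fixed order, that leads to the next vertex of $w$. Let $f_w(d)$ be the move prescribed by $\sigma$ after $h_d(w)$.

We claim that any $a\notin I_d(w)\cup I_{d'}(w)$ has the same view in $h_d(w)$ and $h_{d'}(w)$. If $t=s+1$, she hears neither $d$ nor $d'$ in round $s$, and the claim is clear. If $t>s+1$, each player she hears in the last round, including herself, was outside both sets one round earlier. That player is neither $d$ nor $d'$, and by induction has the same view in both histories, so she emits the same signal. This proves the claim, and hence $(*)$.

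Along an infinite path that keeps $d$ in $D(w)$, the histories $h_d(w)$ form the outcome of a deviation of $d$ from $\sigma$. So the plan is winning.

**From a winning plan to an equilibrium.** While the vertices follow $\pi$, everyone plays as in $\pi$, sends a fixed message, and ignores what she hears.

After a detour $w$, player $a$ *blames* $d\neq a$ if she saw $d$ depart from $\alpha_s$ in the exit round. A player who blames nobody starts blaming $d$ when she hears $d$ announced in a later round. Nobody changes her blame.

- If $a$ blames $d$, she plays $f_w(d)(a)$ and announces $d$.
- Otherwise she announces "nobody" and plays $f_w(d')(a)$, for any $d'\in D(w)$ with $a\notin I_{d'}(w)$. By $(*)$, the choice of $d'$ is irrelevant.

On views where these instructions are undefined or ambiguous, she plays any action and sends the fixed message.

Suppose that $d$ deviates and the play leaves $\pi$. As the game is shrinking, every other player who hears $d$ after round $s$ also heard her in round $s$, and already blames her. So the messages of $d$ have no effect. By induction on $w$, we get that $d\in D(w)$, and that each $a\ne d$ blames $d$ if $a\in I_d(w)$ and nobody otherwise. In both cases $a$ plays $f_w(d)(a)$. As the plan is winning, the deviation is not profitable.

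**Counting messages.** A player $a$ never announces herself. When she blames nobody in the play above, there is some $d'\ne a$ with $a\notin I_{d'}(w)$, for instance the deviator. Let her announce the least such $d'$ in place of "nobody". Her listeners can decode this, because $I_{d'}(w)$ depends only on the public vertices. Each player thus needs $n-1$ announcements, which she numbers $1,\dots,n-1$.

**Decidability.** Plans are the strategies of Eve in a finite turn-based game. Her states are $v$ while the play follows $\pi$, and $(v,(I_d)_{d\in D})$ after a detour. She proposes a move, or a family of moves satisfying $(*)$. Adam then picks a next vertex that some remaining possible deviator can reach.

Fix a Boolean payoff vector. Eve must obtain it if no detour occurs. Otherwise, she must keep each player who remains in $D$ forever at or below her coordinate. For parity objectives this condition is $\omega$-regular, and finite turn-based games with $\omega$-regular conditions are effectively solvable [BL69]. ∎

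## B Proofs for Section 4

Both lower bounds start from an equilibrium $\sigma$ with outcome $v_0\bot^\omega$. A *scenario* is a play in which one suspect flips her bit in round 0, keeping her message, and all other players follow $\sigma$. The deviator must lose in every scenario.

The *speech* of a player is her sequence of signals after round 0 and before the trial. The deviator can deliver any speech.

### B.1 Proof of Proposition 2

**Existence.** All suspects play 0 at $v_0$. For $|w|\le m$, say that $p$ *claims* $w$ if she sends the word $1w$ in round $2|w|+1$. Say that $q_b$ *reports* $w$ if she sends $1w$ in round $2|w|+2$. Only the first claim or report of each player counts. After a deviation, the players send $\varepsilon$ except as follows.

- Player $p$ claims $\varepsilon$ if she saw $r$ deviate. Otherwise she waits for the first report. If it is $w$, comes from $q_b$, and $|w|<m$, she claims $wb$ in the next round.
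- Each $q_b$ reports the claim of $p$ in the round after it is made.

At the trial, $x$ answers the claim of $p$ and $y_b$ answers the report of $q_b$. The answer is $\infty$ if there was none.

If $r$ deviates, then $\xi=\varepsilon$. If $p$ deviates, then $\eta_0=\eta_1=\xi$. If $q_b$ deviates, then $p$ and $q_{1-b}$ stay silent until she reports, and so $\xi=\eta_b\cdot b$. The deviator loses in each case.

**Lower bound.** Players $r$ and $q_0$ cannot both lose at the trial. So an equilibrium in which all suspects lose has outcome $v_0\bot^\omega$.

Let $Q_b(\lambda)$ be the speech of an innocent $q_b$ when $p$ says $\lambda$. Let $P(\mu_0,\mu_1)$ be the speech of $p$ when $p$ and $r$ are innocent and each $q_b$ says $\mu_b$. These do not depend on who deviated, since the only link in round 0 is $r\to p$ and $r$ never hears anyone else. The signal of each of these speeches in a round depends only on the earlier rounds of its arguments.

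Let $\Phi_b(\lambda)$ be the speech of $p$ when $q_b$ deviates and says $Q_b(\lambda)$. If two speeches agree on their first $t$ rounds, their images under $\Phi_b$ agree on the first $t+2$. The equation $\lambda_*=P(Q_0(\lambda_*),Q_1(\lambda_*))$ defines a speech round by round, and this speech is fixed by both $\Phi_0$ and $\Phi_1$.

Let $\lambda_\varepsilon$ be the speech of $p$ in some scenario where $r$ deviates, and put $\lambda_{wb}=\Phi_b(\lambda_w)$. By induction, $\lambda_w$ agrees with $\lambda_*$ on the first $2|w|$ rounds.

The answer of $x$ is a function $\xi$ of the speech of $p$. The answer of $y_b$ is a function $\eta_b$ of the speech of $q_b$. Since $r$, $p$ and $q_b$ lose when they deviate, we have respectively
$$\xi(\lambda_\varepsilon)=\varepsilon,\qquad\eta_b(Q_b(\lambda))=\xi(\lambda),\qquad\xi(\Phi_b(\lambda))=\eta_b(Q_b(\lambda))\cdot b.$$
Hence $\xi(\lambda_w)=w$ whenever $|w|\le m$. The $2^m$ speeches $\lambda_w$ with $|w|=m$ are therefore distinct. They are all prescribed by $\sigma$, and they differ only in their last two messages. If $\sigma$ uses $\ell$ messages, then $\ell^2\ge2^m$. ∎

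### B.2 Proof of Proposition 3

Let $\sigma$ be an equilibrium. Its outcome is $v_0\bot^\omega$, since otherwise the clock gains by flipping her bit.

The clock hears nobody else, so all scenarios visit the same vertices until the trial. They do reach the trial, since otherwise the deviator wins. Let $W_1,W_2,W_3$ be the sets of rounds played at $v_1,v_2,v_3$. They partition $\{1,\dots,L\}$ for some $L$, with $W_2=\{L-1\}$ and $W_3=\{L\}$.

**Step 1: what the jurors know.** We claim the following.

> **(F1)** In all scenarios, the views of $x$, $y$ and $z$ at the trial are functions of the speech of $p$ restricted to $W_1\cup W_2$, to $W_1\cup W_3$ and to $W_2\cup W_3$, respectively. These functions do not depend on who deviated.

Indeed, $u,x,y,z$ hear no suspect in round 0, and afterwards hear only $p$ and one another. The signal of $u$ in round $t$ depends on the speech of $p$ up to round $t-1$. The signal of $x$ in round $t$ depends on it up to round $t-2$. So the view of $x$ depends only on rounds up to $L-1$. The view of $y$ depends on rounds up to $L-2$ through $x$, and on round $L$ directly. Finally, $z$ hears $p$ only in rounds $L-1$ and $L$.

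**Step 2: speeches as integers.** Let $Q(\lambda)$ be the speech of $q$ when $p$ deviates and says $\lambda$. Let $\Phi(\lambda)$ be the speech of $p$ when $q$ deviates and says $Q(\lambda)$. Each of these two reactions takes at least one round, so round $t$ of $\Phi(\lambda)$ depends only on rounds $1,\dots,t-2$ of $\lambda$. In particular:

> **(F2)** The signal of $\Phi(\lambda)$ in round $t$ depends only on the signals of $\lambda$ in the rounds of $W_1$ before $t$.

Let $\lambda_0$ be the speech of $p$ in some scenario where $r$ deviates, and put $\lambda_{i+1}=\Phi(\lambda_i)$. By (F2) and induction, $\lambda_i$ and $\lambda_{i+1}$ agree on the first $\min(i,L)$ rounds. Hence
$$\lambda_i=\lambda_L\quad\text{for all }i\ge L.\tag{1}$$

Let $\lambda_{ijk}$ be the speech equal to $\lambda_i$ on $W_1$, to $\lambda_j$ on $W_2$, and to $\lambda_k$ on $W_3$. Let $S(i,j,k)$ be the scenario where $p$ deviates and says $\lambda_{ijk}$. By (F1), the answers of the jurors in this scenario can be written
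$$(e_x(i,j),X(i,j)),\qquad(e_y(i,k),Y(i,k)),\qquad(e_z(j,k),Z(j,k)).$$

**Step 3: equality.** The speech $\lambda_{iii}=\lambda_i$ is also delivered by an innocent $p$, in a scenario whose deviator is $r$ if $i=0$ and $q$ if $i>0$. By (F1), the jurors answer there as in $S(i,i,i)$. That deviator is convicted, so
$$e_x(i,i)=e_y(i,i)=e_z(i,i)=1\ \text{ for all }i,\qquad X(0,0)_1=\theta_0.\tag{2}$$

**Step 4: successor.** We claim that $e_r=1$ in $S(i,j,i+1)$. Put $\lambda=\lambda_{i,j,i+1}$, and let $S'$ be the scenario where $q$ deviates and says $Q(\lambda)$. By (F2), the speech of $p$ in $S'$ is $\Phi(\lambda)=\Phi(\lambda_i)=\lambda_{i+1}$. This agrees with $\lambda$ on $W_3$.

Player $r$ is innocent in both scenarios, and hears nobody else in round 0. Her view is therefore determined by the speech of $q$ and the signals of $p$ in $W_3$. These coincide in $S(i,j,i+1)$ and $S'$. Since $q$ is convicted in $S'$, we have $e_r=1$ in both.

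**Step 5: the tiling.** Player $p$ is convicted in every $S(i,j,k)$. By (2):

- condition (a) in $S(i,j,j)$ gives $X(i,j)=Y(i,j)$;
- condition (b) in $S(i,i,j)$ gives $Y(i,j)=Z(i,j)$;
- condition (c) in $S(i,j,i)$ gives $X(i,j)_2=Z(j,i)_1$.

Put $\tau(i,j)=X(i,j)_1$. Then
$$X(i,j)=Y(i,j)=Z(i,j)=(\tau(i,j),\tau(j,i)).$$
By Step 4, condition (d) applies in $S(i,j,i+1)$. It gives
$$(\tau(i,j),\tau(i+1,j))\in\mathsf{Hor},\qquad(\tau(j,i),\tau(j,i+1))\in\mathsf{Ver}.$$
Together with (2), this shows that $\tau$ is a tiling. It is $L$-stable by (1).

Finally, by (F1), the row $\tau(\cdot,j)$ depends on $j$ only through the restriction of $\lambda_j$ to $W_2$. Since $p$ has one action at $v_2$, this restriction amounts to a single message, which $\sigma$ prescribes to $p$. If $\sigma$ uses $\ell$ messages, there are at most $\ell$ distinct rows. ∎

### B.3 Proof of Proposition 4

Let $\tau$ be an $N$-stable tiling, and write $\hat\tau(i,j)=(\tau(i,j),\tau(j,i))$. The messages are codes of $0,\dots,N$. Any other word is read as 0, and 0 is sent by default. Everyone with a choice plays 0 at $v_0$, so the outcome is $v_0\bot^\omega$. If $v_1$ is reached, the clock keeps the play there for rounds $1,\dots,3N+2$.

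**At $v_1$.** Only bits are sent, and anything other than 1 is read as 0. In round 1, $p$ sends 1 if and only if she saw $r$ play 1, and the others send 0. In each later round, $q,r,p,u,x$ repeat the bit they have just heard from $p,q,r,p,u$, respectively.

Let $s$ and $s'$ be the first rounds at $v_1$ in which $p$ and $r$, respectively, send 1, with value $\infty$ if there is none. Put
$$i=\min\bigl(N,\lfloor(s-1)/3\rfloor\bigr),\qquad i'=\min\bigl(N,\lfloor s'/3\rfloor\bigr).$$
The value $i$ is determined by the first $3N$ bits of $p$. These reach $x$ and $y$ by round $3N+2$, so both know $i$. Player $r$ knows $i'$.

**At $v_2$ and $v_3$.** Player $p$ sends $i$ at both vertices. At $v_3$, the relay repeats what she heard at $v_2$. Let $j$ and $k$ be the values actually received from $p$ at $v_2$ and $v_3$. Then $x$ and $z$ know $j$, while $y$, $z$ and $r$ know $k$.

**At the trial.** Writing $[\cdot]$ for a truth value, the answers are
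$$x:([i=j],\hat\tau(i,j)),\quad y:([i=k],\hat\tau(i,k)),\quad z:([j=k],\hat\tau(j,k)),\quad r:[k=i'].$$

Only a suspect could gain by deviating, and only if she plays 1 in round 0. We check that she is then convicted.

*Player $r$ deviates.* Then $s=1$, so $i=j=k=0$. All three jurors play the bit 1, and $X_1=\theta_0$.

*Player $q$ deviates.* If $s'<3N+2$, then $s=s'+1$, so $i=i'$. Otherwise $i=i'=N$. Also $j=k=i$, so all four bits are 1.

*Player $p$ deviates.* Now $i,j,k\in\{0,\dots,N\}$ are arbitrary. Conditions (a)–(c) follow directly from the form of the answers. If $s\le3N$, then $s'=s+2$ and $i'=i+1$. Otherwise $i=i'=N$. So $e_r=1$ implies $k=\min(i+1,N)$. By stability, $Z=(\tau(j,i+1),\tau(i+1,j))$ in that case, and (d) holds because $\tau$ is a tiling. ∎

### B.4 Proof of Lemma 5

Let $C_j(i)$ be the content of cell $i$ at time $j$, including the control state if the head is there. A halting configuration repeats forever. Put $C_j(-1)=\#$, and write $\square$ for the blank. There is a local rule $g$ with
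$$C_{j+1}(i)=g(C_j(i-1),C_j(i),C_j(i+1)).$$

A tile is a tuple $(b,\alpha,\beta,\gamma)$ of a bit and three such symbols. Let $\theta_0=(1,\#,C_0(0),\square)$. A tile $(b',\alpha',\beta',\gamma')$ may follow $(b,\alpha,\beta,\gamma)$:

- horizontally, if $b'=b$, $\alpha'=\beta$, $\beta'=\gamma$, and $b=1$ implies $\gamma'=\square$;
- vertically, if $b'=0$, $\beta'=g(\alpha,\beta,\gamma)$, and $\alpha=\#$ implies $\alpha'=\#$.

The map $\tau(i,j)=([j=0],C_j(i-1),C_j(i),C_j(i+1))$ is a tiling. It is the only one, because $\theta_0$ forces row 0 and each row forces the next.

If $\tau$ is stable, two consecutive configurations coincide, so $\mathcal M$ has halted. Conversely, suppose that $\mathcal M$ halts after $T$ steps. The configuration is constant from time $T$ on, and cells beyond $T$ are never visited. So $\tau$ is $(T+2)$-stable. The configurations $C_0,\dots,C_T$ are distinct, since a deterministic run that repeats a configuration before halting never halts. This gives $T+1$ distinct rows. ∎

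## C Proof of Theorem 8

Modify $\mathcal G_{\mathcal T}$ as follows. At $v_2$ and $v_3$, as at $v_1$, the clock chooses between staying and moving on. Two actions 0 and 1, with no effect on transitions, are given to $p,q,r,u,x$ at $v_1$, to $p,u$ at $v_2$, and to $p$ at $v_3$. We show that this game has an equilibrium without messages if and only if $\mathcal T$ has a stable tiling. Lemma 5 then gives the theorem.

Take an equilibrium without messages. As in Appendix B.2, its outcome is $v_0\bot^\omega$, and all scenarios reach the trial through the same sets of rounds $W_1,W_2,W_3$. These may now all be long. A player with one action and no messages emits a constant signal. Thus the signals of $u$ are constant on $W_3$, and those of $x$ are constant on $W_2\cup W_3$. This gives (F1). The signals of $q$ are constant on $W_2\cup W_3$, so $Q(\lambda)$ depends only on the restriction of $\lambda$ to $W_1$. Since reactions take at least one round, this gives (F2). The construction of the stable tiling in Appendix B.2 used the sizes of $W_2$ and $W_3$ only to prove (F1) and (F2), so it applies unchanged.

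Conversely, given an $N$-stable tiling, use the profile of Appendix B.3 with the bits at $v_1$ played as actions. The clock spends $N+1$ rounds at each of $v_2$ and $v_3$. At each of these vertices, the value sent by $p$ is the number of 1s she plays in the first $N$ rounds. At $v_2$, the relay repeats these bits with a delay of one round. Every player then knows the same values among $i,i',j,k$ as before, and the same three cases show that every deviating suspect is convicted. ∎
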